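# A short proof of the central limit theorem for invariant density estimators of exponentially ergodic damping Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cattiaux, León and Prieur proved a central limit theorem for kernel estimators of the invariant density of a stochastic damping Hamiltonian system, observed completely or through its positions only. We give a short proof under the same conditions on the step and the bandwidths. From the model we use only properties on which their proof also rests: smooth coefficients, a damping bounded locally in the position, exponential ergodicity, and moments of all orders for the stationary velocity. A telescoping identity replaces their central limit theorem for mixing arrays. One application of Girsanov's theorem replaces all the estimates on transition densities.

*MSC 2020:* 62G07, 60F05, 60H10.

*Keywords:* kinetic diffusion, kernel density estimator, partial observation, characteristic function.

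## 1. Introduction

Consider a position $X_t\in\mathbb R^d$ and a velocity $Y_t\in\mathbb R^d$ evolving according to

$$dX_t=Y_t\,dt,\qquad dY_t=\sigma\,dW_t-\big(c(X_t,Y_t)Y_t+\nabla V(X_t)\big)\,dt. \tag{1.1}$$

Here $W$ is a Brownian motion, $\sigma\neq0$ a constant, $c$ a damping matrix and $V$ a potential. Suppose that $Z=(X,Y)$ converges exponentially fast to an invariant law $\mu$. The density $p_s$ of $\mu$ is rarely explicit, and one wants to estimate it from observations at times $h,2h,\dots$, where $h=h_n\to0$.

Cattiaux, León and Prieur (2014a), cited below as CLP, showed that the kernel estimator of $p_s$ has the same Gaussian limit as for an independent sample, provided that the bandwidths are suitably tuned to $h$. They also showed that the velocities may be replaced by difference quotients of the positions. Their later work on drift estimation (2014b) relies on this theorem.

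Their proof has two substantial parts.

- The first is a central limit theorem for mixing triangular arrays. It is proved by the Lindeberg method, following Rio (1995) and Coulon-Prieur and Doukhan (2000).
- The second is a control of the transition density. It combines the parametrix bounds of Konakov, Menozzi and Molchanov (2010), a localization argument, and a uniform bound from Cattiaux (1990).

The localized density bound is also used by Delattre, Gloter and Yoshida (2022) and by Dexheimer and Strauch (2022), who study continuous observations. For kernel estimators of a fixed stationary sequence, other routes to normality are known. Bardet, Doukhan, Lang and Ragache (2008) use characteristic functions, while Zhao and Lin (2013) and Longla, Peligrad and Sang (2015) use the martingale central limit theorem. Their results on density estimation do not cover the present case, in which the two-point densities blow up and the mixing per step deteriorates as $h\to0$. We know of no earlier proof of the theorem other than that of CLP.

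This note proves the theorem of CLP without either part: see Theorem 3.3 for the stationary process and Theorem 6.2 for an arbitrary starting point. There are two ideas.

First, we compare the sample with an independent sample, rather than with Gaussian variables. For a Markov chain, a telescoping identity bounds the difference of the two characteristic functions by a sum of two-point terms (Lemma 4.1). No limit theorem for dependent variables is needed, and the variance of the sum is never computed.

Second, these two-point terms do not require a density bound. Such a bound would give $|B|\,t^{-2d}$ for the probability of being in a small set $B$ at a small time $t$. Girsanov's theorem and Hölder's inequality give the power $3/4$ of this quantity (Lemma 2.4). The loss is harmless, because $\sum_j j^{-3d/2}$ converges for every $d\ge1$.

The unobserved velocities are handled by an $L^1$ comparison, as in CLP. Here that comparison follows from the same displacement estimate that localizes the Girsanov argument.

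As in CLP, the long time behavior of (1.1) is an input taken from earlier work. Section 2.1 states what we use and relates it to their hypotheses, one of which needs a caveat (Remark 2.2). Beyond this input and textbook probability, we use only Hörmander's theorem, to know that $p_s$ is smooth.

## 2. The model and its properties

We write $z=(u,v)$ for a point of $\mathbb R^d\times\mathbb R^d$, $P_t$ for the transition kernel of $Z$, $\mu(f)=\int f\,d\mu$, and $|B|$ for the Lebesgue measure of $B$. The point $z_*=(x,y)$ at which $p_s$ is estimated is arbitrary but fixed. Constants $C$ may depend on the model and on $z_*$, and may change from line to line.

### 2.1. Long time behavior

We assume the following throughout.

**Hypothesis $\mathcal H$.**

- **(a)** The functions $c$ and $V$ are smooth, and $c$ is bounded on $\{|u|\le N\}\times\mathbb R^d$ for every $N$.
- **(b)** The process does not explode and has an invariant probability $\mu$. There are $\rho\in(0,1)$ and a finite, $\mu$-integrable function $\Psi$ such that, for all $z$, all $t\ge0$ and all bounded measurable $f$,
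$$|P_tf(z)-\mu(f)|\le\Psi(z)\,\rho^t\,\|f\|_\infty. \tag{2.1}$$
- **(c)** $\int|v|^q\,\mu(du,dv)<\infty$ for every $q\ge1$.

Here is an explicit sufficient condition, due to Wu (2001, Theorems 2.4 and 3.1, Remark 3.2). Suppose that $V$ is smooth and bounded below, with $u\cdot\nabla V(u)/|u|\to+\infty$ as $|u|\to\infty$. Suppose that $c$ is smooth and bounded, and that its symmetric part is at least $c_0\,\mathrm{Id}$ for all large $|u|$ and all $v$, where $c_0>0$. Then (b) holds with a function $\Psi\ge C^{-1}e^{|v|^2/C}$, whose integrability gives (c). Wu's conditions (3.1)–(3.2) also allow unbounded damping. Theorem 6.5 of Bakry, Cattiaux and Guillin (2008) treats constant damping under weaker confinement.

**Remark 2.2.** CLP work under either of two lists of conditions on $c$ and $V$, called $\mathcal H_1$ and $\mathcal H_2$. Both contain (a). In their Section 2.1 they record, with reference to the two papers just cited, that the lists yield (b) and all polynomial moments of $\mu$. Their proof starts from these properties. So $\mathcal H$ asks for nothing that their proof does not use, and it drops the polynomial growth of $\nabla V$ and the moments of the position.

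There is a reason to assume the properties rather than the lists. As printed, $\mathcal H_1$ only requires $\liminf u\cdot\nabla V(u)/|u|>0$ for confinement. With a velocity-dependent damping, this does not guarantee that $\mu$ exists.

Indeed, take $d=1$, $\sigma=\sqrt2$, $V(u)=\varepsilon\sqrt{1+u^2}$, and $c=c(v)$ smooth and strictly decreasing with values in $[1,2]$. Since $V'<\varepsilon$, we have $Y\ge U$, where
$$dU_t=\sqrt2\,dW_t-(c(U_t)U_t+\varepsilon)\,dt,\qquad U_0=Y_0 .$$
The diffusion $U$ is ergodic, with invariant density proportional to $\exp(-\varepsilon v-\int_0^vc(s)s\,ds)$. This density has positive mean for $\varepsilon=0$, hence also for small $\varepsilon>0$. Then $X_t\to+\infty$ from every starting point, and there is no invariant density to estimate. The theorem of CLP must therefore be read together with the standing assumption of fast ergodicity made in their introduction.

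### 2.2. Local properties

The fields $\partial_{v_j}$ and their brackets with the drift field of (1.1) span $\mathbb R^{2d}$ at every point. By Hörmander (1967), every distributional solution of the stationary Fokker–Planck equation is then smooth. Thus $\mu$ has a smooth density $p_s$.

Define
$$T=\inf\{s\ge0:|Z_s-Z_0|\ge1\},\qquad \Delta_t=1\wedge\sup_{s\le t}|Z_s-Z_0| ,$$
so that $\{T\le t\}=\{\Delta_t=1\}$.

**Lemma 2.3.** *For every $q\ge1$ there is a constant $C_q$ such that, if $z=(u,v)$, $|u-x|\le2$ and $0<t\le1$,*
$$\mathbb E_z[\Delta_t^q]\le C_q\,(1+|v|)^q\,t^{q/2}.$$

*Proof.* Up to time $T$ we have $|X_s-x|\le3$ and $|Y_s|\le|v|+1$. By (a), the drift of $Z$ is then at most $C(1+|v|)$ in norm. Hence
$$\Delta_t=\sup_{s\le t\wedge T}|Z_s-z|\le C(1+|v|)\,t+|\sigma|\sup_{s\le t}|W_s| ,$$
and Brownian scaling gives the claim. $\square$

**Lemma 2.4.** *There is a constant $C$ with the following property. If $B$ is a Borel subset of the unit ball centered at $z_*$ and $0<|B|\le1$, then for all $z\in\mathbb R^{2d}$ and $t>0$,*
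$$P_t(z,B)\le C\big(|B|\,t^{-2d}\big)^{3/4}+C\,|B|^{2/3}.$$

*Proof.* We first show that, for all $z$ and $0<t\le1$,
$$P_t(z,B)\le C\big(|B|\,t^{-2d}\big)^{3/4}+C\,t^{12d}. \tag{2.5}$$

Let $|z-z_*|\le2$. Lemma 2.3 with $q=24d$ gives $\mathbb P_z(T\le t)\le Ct^{12d}$. Put
$$\eta_s=\sigma^{-1}\big(c(Z_s)Y_s+\nabla V(X_s)\big)\mathbf 1_{s<T},\qquad L=\exp\Big(\int_0^t\eta_s\cdot dW_s-\frac12\int_0^t|\eta_s|^2ds\Big).$$
Since $|\eta|\le C$, we have $\mathbb E_z[L^{-3}]\le C$. By Girsanov's theorem, $W'_s=W_s-\int_0^s\eta_r\,dr$ is a Brownian motion on $[0,t]$ under $\mathbb Q=L\,\mathbb P_z$. On the event $\{T>t\}$, the vector $Z_t$ equals
$$\Gamma=\Big(u+tv+\sigma\int_0^tW'_s\,ds,\ \ v+\sigma W'_t\Big).$$
Under $\mathbb Q$, the vector $\Gamma$ consists of $d$ independent Gaussian pairs. Each has covariance matrix
$$\sigma^2\begin{pmatrix}t^3/3&t^2/2\\ t^2/2&t\end{pmatrix},$$
of determinant $\sigma^4t^4/12$. So $\mathbb Q(\Gamma\in B)\le C|B|\,t^{-2d}$, and Hölder's inequality yields
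$$\mathbb P_z(Z_t\in B,\ T>t)\le\mathbb E_z\big[(L\mathbf 1_{\Gamma\in B})^{3/4}L^{-3/4}\big]\le\mathbb Q(\Gamma\in B)^{3/4}\,\mathbb E_z[L^{-3}]^{1/4}.$$
This proves (2.5) when $|z-z_*|\le2$.

Let $|z-z_*|>2$. To be in $B$ at time $t$, the path must first hit the sphere of radius $2$ centered at $z_*$, and then move a distance at least $1$. By the strong Markov property,
$$P_t(z,B)\le\sup_{|w-z_*|=2}\mathbb P_w(T\le t)\le Ct^{12d},$$
so (2.5) holds again.

Now let $\tau=|B|^{1/(18d)}\le1$. At $t=\tau$, both terms on the right of (2.5) equal $C|B|^{2/3}$. For $t\le\tau$, the lemma is therefore contained in (2.5). For $t>\tau$, the Markov property gives $P_t(z,B)\le\sup_wP_\tau(w,B)\le C|B|^{2/3}$. $\square$

**Remark 2.6.** Combining Girsanov's theorem with Hölder's inequality is a standard device. For (1.1), the comparison with the process having $c=0$ and $V=0$ appears in Wu (2001, Lemma 1.1). The Gaussian computation and the use of an exit time appear in CLP (Example 2.9 and Corollary 2.12). For $d=1$, a sharper bound that is also uniform in $z$ is Lemma 2 of Delattre, Gloter and Yoshida (2022).

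## 3. Estimation in the stationary regime. Main result

Let $K$ be a Lipschitz function on $\mathbb R^{2d}$ with compact support and $\int K=1$. Let $m\ge1$ be an integer such that $K$ integrates every monomial of degree $1,\dots,m$ to zero.

The step $h$ and the bandwidths $b_1,b_2$ are positive and depend on $n$. We omit this index and set
$$a=b_1^db_2^d,\qquad f(u,v)=K\Big(\frac{x-u}{b_1},\frac{y-v}{b_2}\Big),\qquad \bar Y_k=\frac{X_{(k+1)h}-X_{kh}}{h}.$$
The estimators for complete and for partial observation are, respectively,
$$\tilde p_s(x,y)=\frac1{na}\sum_{k=1}^nf(X_{kh},Y_{kh}), \tag{3.1}$$
$$\hat p_s(x,y)=\frac1{na}\sum_{k=1}^nf(X_{kh},\bar Y_k). \tag{3.2}$$
Finally, let $\gamma^2=p_s(x,y)\int K^2$.

**Theorem 3.3** (CLP, Theorem 3.3). *Assume $\mathcal H$, and let $Z_0$ have law $\mu$. Suppose that, as $n\to\infty$,*

- *(i) $b_1,b_2,h\to0$;*
- *(ii) $n\,b_1^db_2^d\to\infty$;*
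- *(iii) $b_1b_2/h^2\to0$;*
- *(iv) $n\,b_1^db_2^d\max(b_1,b_2)^{2(m+1)}\to0$.*

*Then*
$$\sqrt{n\,b_1^db_2^d}\,\big(\tilde p_s(x,y)-p_s(x,y)\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\gamma^2).$$
*Suppose moreover that*

- *(v) $nh\,b_1^d/b_2^{2+d}\to0$;*
- *(vi) $nh^2\,b_1^{d(2-p)/p}/b_2^{2+d}\to0$ for some $p>1$.*

*Then*
$$\sqrt{n\,b_1^db_2^d}\,\big(\hat p_s(x,y)-p_s(x,y)\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\gamma^2).$$

**Remark 3.4.** CLP take $K$ of class $C^2$. The Lipschitz assumption also covers the Epanechnikov kernel used in their simulations. For $\tilde p_s$, the proof does not use $\mathcal H$(c), and "Lipschitz" can be replaced by "bounded and measurable".

## 4. A product inequality for Markov chains

**Lemma 4.1.** *Let $(\xi_k)$ be a stationary Markov chain with kernel $P$ and marginal law $\mu$. Let $F$ be a measurable complex function with $|F|\le1$, and put $\lambda=\mu(F)$ and $G=F-\lambda$. Then*
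$$\Big|\mathbb E\prod_{k=1}^nF(\xi_k)-\lambda^n\Big|\le n\sum_{j=1}^{n-1}\mu\big(|G\,P^jG|\big).$$

*Proof.* Let $\Pi_0=1$ and $\Pi_k=F(\xi_1)\cdots F(\xi_k)$. From $\Pi_k=\lambda\Pi_{k-1}+\Pi_{k-1}G(\xi_k)$ we get
$$\Pi_n=\lambda^n+\sum_{k=1}^n\lambda^{n-k}\,\Pi_{k-1}\,G(\xi_k).$$
Apply the same formula to each $\Pi_{k-1}$ on the right:
$$\Pi_n=\lambda^n+\lambda^{n-1}\sum_{k=1}^nG(\xi_k)+\sum_{1\le l<k\le n}\lambda^{n-1-l}\,\Pi_{l-1}\,G(\xi_l)\,G(\xi_k).$$
Now take expectations. The first sum has mean zero. In the second, conditioning on $\xi_1,\dots,\xi_l$ replaces $G(\xi_k)$ by $P^{k-l}G(\xi_l)$. Since $|\lambda|\le1$ and $|\Pi_{l-1}|\le1$, the term $(l,k)$ contributes at most $\mu(|G\,P^{k-l}G|)$ in modulus. Each value of $k-l$ occurs at most $n$ times. $\square$

**Remark 4.2.** The ingredients of this lemma are classical. One telescoping of the characteristic function underlies Lemma 3 of Bardet et al. (2008). Telescoping the past a second time is Rio's (1995) device, which CLP apply to derivatives of a test function. The right-hand side is a quantity of the type introduced by Dedecker and Rio (2000), and the statement resembles Newman's (1980) inequality for associated variables. The saving here comes from performing both telescopings on the product itself, where they are exact and leave no Taylor remainder.

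## 5. Proof of Theorem 3.3

Choose $R>0$ such that $K$ is supported in $\{|u|\le R,\ |v|\le R\}$. Then $f$ vanishes outside
$$B=\{|u-x|\le Rb_1,\ |v-y|\le Rb_2\},$$
and $|B|$ is a constant multiple of $a$. Take $n$ so large that $B$ lies in the unit ball centered at $z_*$ and $|B|,b_1,b_2,h\le1$. Since $p_s$ is locally bounded, $\mu(B)\le Ca$. A change of variables gives, for $r=1,2$,
$$\mu(f^r)=a\int K^r(u,v)\,p_s(x-b_1u,\ y-b_2v)\,du\,dv. \tag{5.1}$$
Constants may now also depend on $K$, $p$ and the number $\theta$ below, but not on $n$ or $t$.

**Step 1: complete observation.** Fix $\theta\in\mathbb R$ and set
$$\delta=(na)^{-1/2},\qquad g=\theta\delta f,\qquad F=e^{ig},\qquad\lambda=\mu(F),\qquad G=F-\lambda .$$
Since $|F-1|\le|g|\le C\delta\mathbf 1_B$, we have
$$|\lambda-1|\le C\delta a,\qquad |G|\le C\delta\,(\mathbf 1_B+a).$$

We bound $\mu(|G\,P_tG|)$ in two ways. The first uses Lemma 2.4, and the second uses (2.1) together with $\mu(G)=0$:
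$$\mu(|G|)\,\|P_tG\|_\infty\le C\delta^2a\,\big[(a\,t^{-2d})^{3/4}+a^{2/3}\big],\qquad \|G\|_\infty\,\mu(|P_tG|)\le C\delta^2\rho^t .$$
Now $n\delta^2=1/a$, and
$$\min(a^{2/3},\ \rho^t/a)\le(a^{2/3})^{9/10}(\rho^t/a)^{1/10}=a^{1/2}\rho^{t/10}.$$
Therefore
$$n\,\mu(|G\,P_tG|)\le C\,(a\,t^{-2d})^{3/4}+C\,a^{1/2}\rho^{t/10}.$$

Sum this over $t=jh$, $j\ge1$, using $\sum_{j\ge1}j^{-3d/2}<\infty$ and $\sum_{j\ge1}\rho^{jh/10}\le C/h$. Lemma 4.1, applied to $\xi_k=Z_{kh}$, gives
$$\Big|\mathbb E\exp\Big(i\sum_{k=1}^ng(Z_{kh})\Big)-\lambda^n\Big|\le C\Big(\frac a{h^{2d}}\Big)^{3/4}+C\Big(\frac a{h^2}\Big)^{1/2}. \tag{5.2}$$
The right-hand side tends to $0$ by (iii), since $a/h^2\le a/h^{2d}=(b_1b_2/h^2)^d$.

What remains is the usual computation for an independent sample. We have $\lambda-1=i\mu(g)-\frac12\mu(g^2)+O(\delta^3a)$ and $n|\lambda-1|^2=O(a)$. Hence
$$n\log\lambda-in\mu(g)=-\frac{\theta^2}2\,\frac{\mu(f^2)}a+O(\delta+a)\longrightarrow-\frac{\theta^2\gamma^2}2$$
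by (i), (ii) and (5.1). Moreover,
$$\sum_{k=1}^ng(Z_{kh})-n\mu(g)=\theta\sqrt{na}\,\big(\tilde p_s(x,y)-\mathbb E\tilde p_s(x,y)\big).$$
So (5.2) and Lévy's continuity theorem give
$$\sqrt{na}\,\big(\tilde p_s(x,y)-\mathbb E\tilde p_s(x,y)\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\gamma^2). \tag{5.3}$$

**Step 2: partial observation.** Assume (v) and (vi), and let $D=|f(X_0,\bar Y_0)-f(X_0,Y_0)|$. This variable is bounded by $2\|K\|_\infty$, and it vanishes unless $|X_0-x|\le Rb_1$.

Since $\bar Y_0$ is the average of $Y$ over $[0,h]$, we have $|\bar Y_0-Y_0|\le\Delta_h$ on $\{\Delta_h<1\}$. On that event, $D\le C\Delta_h/b_2$, and $D$ vanishes unless $|Y_0-y|\le2$. Thus, for every $q\ge1$,
$$D\le\frac C{b_2}\,\Delta_h\,\mathbf 1_{\{|X_0-x|\le Rb_1,\ |Y_0-y|\le2\}}+C\,\Delta_h^q\,\mathbf 1_{\{|X_0-x|\le1\}},$$
where the last term accounts for $\{\Delta_h=1\}$. Condition on $Z_0$ and apply Lemma 2.3. Using the local boundedness of $p_s$ for the first term and $\mathcal H$(c) for the second, we obtain
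$$\mathbb ED\le C\,\frac{b_1^d\sqrt h}{b_2}+C_q\,h^{q/2}. \tag{5.4}$$

Let $\kappa=2d(1-1/p)>0$. The quantity in (vi) equals $na\cdot h^2b_1^{-\kappa}b_2^{-2-2d}$. Since $na\to\infty$, it follows that $h^2\le b_1^\kappa$ for large $n$. With $q=1+4d/\kappa$ we then have $h^{q/2}\le b_1^d\sqrt h$, so the first term of (5.4) absorbs the second. By stationarity and (v),
$$\sqrt{na}\ \mathbb E\big|\hat p_s(x,y)-\tilde p_s(x,y)\big|\le\sqrt{\frac na}\ \mathbb ED\le C\Big(\frac{nh\,b_1^d}{b_2^{2+d}}\Big)^{1/2}\longrightarrow0. \tag{5.5}$$

**Step 3: the bias.** We have $\mathbb E\tilde p_s(x,y)=\mu(f)/a$. In (5.1) with $r=1$, expand $p_s$ to order $m$ at $(x,y)$. The terms of degrees $1,\dots,m$ integrate to zero against $K$, so by (iv),
$$\sqrt{na}\,\big|\mathbb E\tilde p_s(x,y)-p_s(x,y)\big|\le C\sqrt{na}\,\max(b_1,b_2)^{m+1}\longrightarrow0 .$$
Together with (5.3), this proves the first assertion. The second then follows from (5.5). $\square$

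## 6. The non-stationary case

Following CLP, discard the first $l_n$ observations and set
$$\bar p_s(x,y)=\frac1{na}\sum_{k=l_n+1}^{l_n+n}f(X_{kh},\bar Y_k). \tag{6.1}$$

**Theorem 6.2** (CLP, Theorem 6.2). *Assume $\mathcal H$, conditions (i)–(vi), and $l_nh\to\infty$. Then, for every starting point $z$,*
$$\sqrt{n\,b_1^db_2^d}\,\big(\bar p_s(x,y)-p_s(x,y)\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\gamma^2)\quad\text{under }\mathbb P_z .$$

*Proof.* Fix $\theta\in\mathbb R$ and let
$$\varphi_n(w)=\mathbb E_w\exp\Big(i\theta\sqrt{na}\,\big(\hat p_s(x,y)-p_s(x,y)\big)\Big).$$
By the Markov property, the characteristic function at $\theta$ of the variable in the statement is $P_{l_nh}\varphi_n(z)$. By (2.1), it differs from $\mu(\varphi_n)$ by at most $\Psi(z)\rho^{l_nh}$, which tends to $0$. Finally, $\mu(\varphi_n)\to e^{-\theta^2\gamma^2/2}$ by Theorem 3.3. $\square$

## References

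- D. Bakry, P. Cattiaux and A. Guillin (2008). Rate of convergence for ergodic continuous Markov processes: Lyapunov versus Poincaré. *J. Funct. Anal.* **254**, 727–759.
- J.-M. Bardet, P. Doukhan, G. Lang and N. Ragache (2008). Dependent Lindeberg central limit theorem and some applications. *ESAIM Probab. Stat.* **12**, 154–172. arXiv:math/0701872.
- P. Cattiaux (1990). Calcul stochastique et opérateurs dégénérés du second ordre. I. Résolvantes, théorème de Hörmander et applications. *Bull. Sci. Math.* **114**, 421–462.
- P. Cattiaux, J. R. León and C. Prieur (2014a). Estimation for stochastic damping Hamiltonian systems under partial observation. I. Invariant density. *Stochastic Process. Appl.* **124**, 1236–1260. Numbering as in hal-00739136v2.
- P. Cattiaux, J. R. León and C. Prieur (2014b). Estimation for stochastic damping Hamiltonian systems under partial observation. II. Drift term. *ALEA Lat. Am. J. Probab. Math. Stat.* **11**, 359–384.
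- C. Coulon-Prieur and P. Doukhan (2000). A triangular central limit theorem under a new weak dependence condition. *Statist. Probab. Lett.* **47**, 61–68.
- J. Dedecker and E. Rio (2000). On the functional central limit theorem for stationary processes. *Ann. Inst. H. Poincaré Probab. Statist.* **36**, 1–34.
- S. Delattre, A. Gloter and N. Yoshida (2022). Rate of estimation for the stationary distribution of stochastic damping Hamiltonian systems with continuous observations. *Ann. Inst. H. Poincaré Probab. Statist.* **58**, 1998–2028. Numbering as in arXiv:2001.10423.
- N. Dexheimer and C. Strauch (2022). Estimating the characteristics of stochastic damping Hamiltonian systems from continuous observations. arXiv:2109.13190.
- L. Hörmander (1967). Hypoelliptic second order differential equations. *Acta Math.* **119**, 147–171.
- V. Konakov, S. Menozzi and S. Molchanov (2010). Explicit parametrix and local limit theorems for some degenerate diffusion processes. *Ann. Inst. H. Poincaré Probab. Statist.* **46**, 908–923.
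- M. Longla, M. Peligrad and H. Sang (2015). On kernel estimators of density for reversible Markov chains. arXiv:1503.05987.
- C. M. Newman (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* **74**, 119–128.
- E. Rio (1995). About the Lindeberg method for strongly mixing sequences. *ESAIM Probab. Stat.* **1**, 35–61.
- L. Wu (2001). Large and moderate deviations and exponential convergence for stochastic damping Hamiltonian systems. *Stochastic Process. Appl.* **91**, 205–238.
- Y. Zhao and Z. Lin (2013). Limit theorems for kernel density estimators under dependent samples. arXiv:1305.5882.
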